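\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cNc}{\hat{\mathcal{N}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Ireg}{I_c^{\infty}}

\begin{document}

\title{A short proof of the energy-constrained quantum capacity theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a theorem of Wilde and Qi. The theorem
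assumes a Gibbs energy observable and a channel whose output entropy is
bounded on the inputs allowed by the energy constraint. It states that the
regularized, energy-constrained coherent information is the capacity for
quantum communication and for entanglement transmission, that this rate is
achievable for private communication and for secret key transmission, and that
all four capacities have the same single-letter formula if the channel is
degradable. Our direct proof uses random phases and a polar decomposition to
build an exactly correctable code in the joint space of the receiver and the
environment, and then projects that code onto the image of the low-energy
inputs. One operator inequality yields both worst-case fidelity and privacy,
and the energy constraint holds by construction. There is no Haar integration,
no decoupling theorem, and no reduction to a finite-dimensional coding
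theorem. We also prove both converses. Finally, we show that the regularized
quantum capacity formula holds for every channel between separable Hilbert
spaces and every energy observable with a ground state within the energy
budget, if coherent information is defined as mutual information minus input
entropy on inputs of finite entropy.
\end{abstract}

\maketitle

\section{Introduction}

The quantum capacity of a channel measures how many qubits each use can carry
reliably, and the private capacity measures how many bits each use can carry
while keeping them from the environment. In finite dimensions, the first is
the regularized coherent information \cite{Lloyd,Shor,Devetak} and the second
is at least as large \cite{Devetak}. For degradable channels they coincide and
need no regularization \cite{DS,Smith}. Optical channels, however, act on
infinite-dimensional spaces, and their transmitters have limited power.

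Wilde and Qi \cite{WQ} extended the theory to this setting. For a channel
$\cN$, an energy observable $G$, and an energy budget $P$, they defined
capacities for quantum communication, entanglement transmission, private
communication, and secret key transmission. Assuming a Gibbs condition on $G$
and a finite output-entropy condition on $\cN$, they showed that these satisfy
\begin{equation}
Q(\cN,G,P)=E(\cN,G,P)=\lim_{k\to\infty}\frac1k I_c(\cN^{\otimes k},\Gb_k,P)
\le P(\cN,G,P)=K(\cN,G,P),
\end{equation}
and that all four equal $I_c(\cN,G,P)$ when $\cN$ is degradable.
Theorem~\ref{thm:main} below is the precise statement.

Most of the work in \cite{WQ} lies in the direct part. It starts from Klesse's
bound for Haar-random codes \cite{Klesse}, which treats maximally mixed
inputs. Following Holevo \cite{Holevo04}, it reaches a general input through a
finite-rank truncation, a strongly typical subspace, a limit theorem for the
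output entropy of that subspace \cite{BSST}, and a semicontinuity argument.
The resulting code has good fidelity and energy only on average. An iterative
expurgation in the manner of \cite{BKN}, a comparison of two fidelity
criteria, and a further code conversion then supply the worst-case and private
codes.

There are several other routes to the coherent information. The arguments of
\cite{HHWY,HLW,HSW} use decoupling, privacy, and an uncertainty relation,
respectively. Can and Wilde \cite{CW} and Cheng \cite{Cheng} recently gave
direct analyses of the Petz decoder, based on Haar averages and trace
inequalities. Their bounds are finer than ours, but they are stated in finite
dimensions and produce entanglement generation codes, which must then be
converted. For separable Hilbert spaces, Yamasaki \cite{Yamasaki} has developed
decoupling, and Takimoto and Ogawa \cite{TO} have derived an unconstrained
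capacity formula from packing, resolvability, and Devetak's coherent
construction. The constrained theorem continues to be taken from \cite{WQ}
(see, e.g., \cite{CA}), and we know of no shorter proof of it in the
literature.

The usual approach chooses a code at the input and shows that it is nearly
correctable. We proceed in the opposite order. We choose an \emph{exactly}
correctable code in the joint space of the receiver and the environment, and
show that it lies close to the image of the low-energy inputs. The channel and
the energy constraint then enter only through a single projection. The paper
is arranged as follows:
\begin{itemize}
\item Sections~\ref{sec:prelim} and~\ref{sec:defs} list the standard facts
that we use, define the four tasks, and state the theorem.
Section~\ref{sec:conv} contains two elementary conversions, padding and
discarding messages.

\item Section~\ref{sec:direct} proves the direct part for all four tasks at
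once. Beyond linear algebra, it uses only the weak law of large numbers and
the monotonicity of fidelity and trace distance. Its one random-coding
estimate is the line \eqref{eq:second}.

\item Section~\ref{sec:degradable} proves the converse for degradable
channels. A single use of data processing replaces the usual separate
subadditivity and concavity arguments.

\item Section~\ref{sec:converse} proves the regularized converse. It replaces
the encoded state by a pure state with no loss in fidelity or energy. We
therefore do not need the left continuity of the capacity in $P$, which is
invoked in \cite{WQ}.

\item Section~\ref{sec:general} extends the regularized formula to arbitrary
channels and to energy observables with a ground state within the budget, with
coherent information suitably defined on inputs of finite entropy.
\end{itemize}

Several ingredients have a history. Random superpositions and their second
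moments are common to \cite{Lloyd,Klesse,HHWY,HLW,HSW}, with random phases used
in \cite{Lloyd,HLW}; these works are the closest to our direct proof.
Lemma~\ref{lem:round} is a one-shot form of the phenomenon behind the
entanglement-of-assistance theorem of Smolin, Verstraete, and Winter
\cite{SVW}. Its last step is the scalar estimate familiar from the square-root
measurement \cite{HJSWW,Holevo97}. The form of an exactly correctable code is
that of Knill and Laflamme \cite{KL}, and the idea of giving up half of a code
space to obtain a worst-case guarantee comes from \cite{BKN}. The contribution
here is the reversed construction, which removes the intermediate steps
described above. Sources for the converse arguments are given where those
arguments appear.

\section{Preliminaries}\label{sec:prelim}

\subsection{States, channels, and distances}

All Hilbert spaces are separable, and a system and its Hilbert space share a
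letter. Identity factors in tensor products are often omitted. We write
$\|\cdot\|$ for the vector or operator norm, $\|\cdot\|_1$ and $\|\cdot\|_2$
for the trace and Hilbert--Schmidt norms, $\pi$ for a maximally mixed state,
and $\Phi$ for a maximally entangled state. A unit vector and its pure state
are denoted by the same symbol. A channel $\cN$ from $A$ to $B$ has a
Stinespring isometry $V:A\to B\otimes E$ and a complementary channel $\cNc$:
\begin{equation}
\cN(\rho)=\Tr_E\{V\rho V^\dagger\},\qquad
\cNc(\rho)=\Tr_B\{V\rho V^\dagger\}.
\end{equation}
It is degradable if $\cNc=\mathcal{M}\circ\cN$ for some channel $\mathcal{M}$.

A channel cannot decrease the fidelity
$F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1^2$ or increase the trace distance.
For pure states, $F(\alpha,\beta)=|\langle\alpha|\beta\rangle|^2$ and
$\frac12\|\alpha-\beta\|_1=\sqrt{1-F(\alpha,\beta)}$. For a positive
self-adjoint operator $X$, possibly unbounded, we set
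$\Tr\{X\rho\}\equiv\sup_{t>0}\Tr\{\min(X,t)\rho\}$.

\subsection{Entropies}

Logarithms are binary. General references for the following facts are
\cite{OP,HolevoBook}. The entropy $H$ is concave and subadditive, and the two
marginals of a pure state have equal entropy. The relative entropy
$D(\alpha\|\beta)$ is non-negative, equals
$-H(\alpha)-\Tr\{\alpha\log\beta\}$ if $H(\alpha)<\infty$, and does not
increase under channels \cite{Lindblad}. Applying this last property, data
processing, to a measurement $\{\Lambda,I-\Lambda\}$ and bounding the binary
entropy by one gives
\begin{equation}
D(\alpha\|\beta)\ge\Tr\{\Lambda\alpha\}\log\frac1{\Tr\{\Lambda\beta\}}-1.
\label{eq:test}
\end{equation}
The mutual information is
$I(L;B)_\alpha=D(\alpha_{LB}\|\alpha_L\otimes\alpha_B)$. If
$\alpha_{LB}=\sum_jp_j|j\rangle\langle j|\otimes\alpha^j$ and
$H(\alpha_B)<\infty$, then
\begin{equation}
I(L;B)_\alpha=H(\alpha_B)-\sum_jp_jH(\alpha^j).\label{eq:holevo}
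\end{equation}
For the degradable converse only, we use the Alicki--Fannes--Winter inequality
\cite{AF,Winter,Shirokov17} in the following weak form. If $\dim L=M$, the
system $E$ is arbitrary, and
$\frac12\|\alpha_{LE}-\beta_{LE}\|_1\le\varepsilon\le1$, then
\begin{equation}
|I(L;E)_\alpha-I(L;E)_\beta|\le2\varepsilon\log M+4.\label{eq:afw}
\end{equation}

\section{Energy-constrained codes and capacities}\label{sec:defs}

The definitions in this section are those of \cite{WQ}. An energy observable
is a self-adjoint operator $G\ge0$ on $A$ with an orthonormal basis of
eigenvectors. Let $\Gb_n\equiv\frac1n\sum_{i=1}^nG_{A_i}$, and fix
$P\in[0,\infty)$. We call a state $\rho$ on $A^n$ \emph{admissible} if
$\Tr\{\Gb_n\rho\}\le P$.

\subsection{Quantum communication and entanglement transmission}

A code for either task consists of a system $S$ of dimension $M$, an encoding
channel $\cE$ from $S$ to $A^n$, and a decoding channel $\cD$ from $B^n$ to
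$S$. Let $R$ be a copy of $S$. We have an $(n,M,G,P,\varepsilon)$ code for
\emph{quantum communication with a uniform energy constraint} if every output
of $\cE$ is admissible and
\begin{equation}
F\big(\phi_{RS},(\id_R\otimes\cD\circ\cN^{\otimes n}\circ\cE)(\phi_{RS})\big)
\ge1-\varepsilon\label{eq:fid}
\end{equation}
for all pure states $\phi_{RS}$. For \emph{entanglement transmission with an
average energy constraint}, only $\cE(\pi_S)$ has to be admissible, and
\eqref{eq:fid} is required only for $\phi=\Phi$.

\subsection{Private communication and secret key transmission}

Here a code consists of states $\rho^1,\dots,\rho^M$ on $A^n$ and a measurement
$\{\Lambda^m\}$ on $B^n$. It is an $(n,M,G,P,\varepsilon)$ code for
\emph{private communication with a uniform energy constraint} if, for some
state $\omega_{E^n}$ and all $m$,
\begin{equation}
\Tr\{\Gb_n\rho^m\}\le P,\qquad
1-\Tr\{\Lambda^m\cN^{\otimes n}(\rho^m)\}\le\varepsilon,\qquad
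\tfrac12\|\cNc^{\otimes n}(\rho^m)-\omega_{E^n}\|_1\le\varepsilon.
\label{eq:priv}
\end{equation}
For \emph{secret key transmission with an average energy constraint}, each
left-hand side is replaced by its average over $m$.

\subsection{Statement of the capacity theorem}

A rate $r$ is achievable for a task if, for all $\varepsilon\in(0,1)$ and
$\delta>0$, there are $(n,M,G,P,\varepsilon)$ codes with $M\ge2^{n(r-\delta)}$
for all large $n$. The suprema of the achievable rates for the four tasks, in
the order above, are $Q(\cN,G,P)$, $E(\cN,G,P)$, $P(\cN,G,P)$, and
$K(\cN,G,P)$. By definition,
\begin{equation}
Q(\cN,G,P)\le E(\cN,G,P),\qquad P(\cN,G,P)\le K(\cN,G,P).\label{eq:trivial}
\end{equation}

\begin{condition}[Gibbs observable]\label{cond:gibbs}
$\Tr\{e^{-\beta G}\}<\infty$ for all $\beta>0$.
\end{condition}

\begin{condition}[Finite output entropy]\label{cond:out}
$h\equiv\sup_{\rho:\Tr\{G\rho\}\le P}H(\cN(\rho))<\infty$.
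\end{condition}

Under Condition~\ref{cond:gibbs}, $G$ has a smallest eigenvalue $g_0$, with a
ground state $|0\rangle$. If $P<g_0$, there are no admissible states and no
codes, so we take $P\ge g_0$. Subtracting $g_0$ from both $G$ and $P$ changes
neither the codes nor the conditions. In the proofs we therefore assume that
$G|0\rangle=0$.

Define
\begin{equation}
I_c(\rho,\cN)\equiv H(\cN(\rho))-H(\cNc(\rho)),\qquad
I_c(\cN,G,P)\equiv\sup_{\rho:\Tr\{G\rho\}\le P}I_c(\rho,\cN).
\end{equation}
The two conditions make these quantities finite for every tensor power. Indeed,
if $\rho$ on $A^n$ is admissible, then so is its average marginal
$\bar\rho\equiv\frac1n\sum_i\rho_{A_i}$. Comparison with the thermal state
$e^{-G}/\Tr\{e^{-G}\}$ gives $H(\bar\rho)\le P\log e+\log\Tr\{e^{-G}\}$.
Purifying $\bar\rho$ and using subadditivity gives
$H(\cNc(\bar\rho))\le H(\bar\rho)+h$. By subadditivity and concavity,
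\begin{equation}
H(\cN^{\otimes n}(\rho))\le nH(\cN(\bar\rho))\le nh,\qquad
H(\cNc^{\otimes n}(\rho))\le nH(\cNc(\bar\rho))<\infty.\label{eq:finite}
\end{equation}
Product inputs show that $I_c(\cN^{\otimes k},\Gb_k,P)$ is superadditive in
$k$, and ground states show that it is non-negative. By Fekete's lemma,
\begin{equation}
\Ireg\equiv\lim_{k\to\infty}\frac1kI_c(\cN^{\otimes k},\Gb_k,P)
=\sup_k\frac1kI_c(\cN^{\otimes k},\Gb_k,P)\in[0,h].\label{eq:fekete}
\end{equation}

The following statement collects Theorems~2, 3, and~5 of \cite{WQ}, together
with the relations between the capacities given there.

\begin{theorem}[Wilde and Qi]\label{thm:main}
Suppose that Conditions~\ref{cond:gibbs} and~\ref{cond:out} hold and that
$g_0\le P<\infty$. Then
\begin{equation}
Q(\cN,G,P)=E(\cN,G,P)=\Ireg\le P(\cN,G,P)=K(\cN,G,P).\label{eq:main}
\end{equation}
If $\cN$ is also degradable, then all four capacities equal $I_c(\cN,G,P)$.
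\end{theorem}

\section{Two elementary code conversions}\label{sec:conv}

This section uses only the ground state, normalized so that $G|0\rangle=0$.

\begin{lemma}[Padding]\label{lem:pad}
Let $\delta>0$. For each of the four tasks, an
$(l,M,G,(1+\delta)P,\varepsilon)$ code yields an $(n,M,G,P,\varepsilon)$ code
for every $n\ge(1+\delta)l$.
\end{lemma}

\begin{proof}
Send $|0\rangle$ in the additional $n-l$ uses, and let the receiver discard
those outputs. The total energy is unchanged, and the state of the environment
is tensored with a fixed state.
\end{proof}

\begin{proposition}\label{prop:PK}
$P(\cN,G,P)=K(\cN,G,P)$.
\end{proposition}

\begin{proof}
Fix $\delta>0$. From an $(l,M,G,P,\varepsilon)$ secret key transmission code,
keep the messages for which the three left-hand sides in \eqref{eq:priv} are
at most $(1+\delta)P$, $\sqrt\varepsilon$, and $\sqrt\varepsilon$. By Markov's
inequality, the fraction kept is at least $\delta/(1+\delta)-2\sqrt\varepsilon$.
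(If $P=0$, every message has energy zero.) For small $\varepsilon$, this bound
is a positive constant independent of $l$. Merging the unused measurement
outcomes with one that is kept gives a private communication code of the same
asymptotic rate, with energy $(1+\delta)P$ and error $\sqrt\varepsilon$.
Lemma~\ref{lem:pad} with $l=\lfloor n/(1+\delta)\rfloor$ now gives
$P(\cN,G,P)\ge K(\cN,G,P)/(1+\delta)$. Let $\delta\to0$ and recall
\eqref{eq:trivial}.
\end{proof}

\section{Achievability of the regularized, energy-constrained coherent
information}\label{sec:direct}

\subsection{From a mixed state to a purification of its marginal}

Suppose that a mixed state on $C\otimes B$ nearly avoids some subspace, and
that its $B$ marginal is spread over many more dimensions than its $C$
marginal. We show that some exact purification of the $C$ marginal nearly
avoids the same subspace.

\begin{lemma}\label{lem:round}
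Let $\Omega_{CB}$ be a state whose marginals have finite rank. Set
$d\equiv\rank\Omega_C$, and suppose that $d\|\Omega_B\|\le1$. For every
projection $\Gamma$ on $C\otimes B$, there is a purification
$\psi\in C\otimes B$ of $\Omega_C$ such that
\begin{equation}
\|\Gamma\psi\|^2\le2\Tr\{\Gamma\Omega\}+2d\|\Omega_B\|.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Omega=\sum_a|v_a\rangle\langle v_a|$ as a finite sum, and let
$\gamma\in C\otimes\mathbb{C}^d$ purify $\Omega_C$. Each $v_a$ lies in
$(\operatorname{supp}\Omega_C)\otimes B$, so $v_a=K_a\gamma$ for some operator
$K_a:\mathbb{C}^d\to B$. Since $\gamma$ has Schmidt rank $d$, the equality of
the $C$ marginals of $\Omega$ and $\gamma$ says that
$\sum_aK_a^\dagger K_a=I_d$.

Let $z_a$ be independent, uniformly distributed complex numbers of modulus
one, and put $Y\equiv\sum_az_aK_a$. Then
\begin{equation}
\mathbb{E}\|\Gamma Y\gamma\|^2=\sum_a\|\Gamma v_a\|^2=\Tr\{\Gamma\Omega\}.
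\end{equation}
Moreover, $(Y^\dagger Y-I)\gamma=\sum_{a\ne b}\bar z_az_bK_a^\dagger v_b$, and
the random variables $\bar z_az_b$, indexed by ordered pairs $a\neq b$, are
orthonormal. Hence
\begin{equation}
\mathbb{E}\|(Y^\dagger Y-I)\gamma\|^2=\sum_{a\ne b}\|K_a^\dagger v_b\|^2
\le\sum_a\Tr\{K_aK_a^\dagger\Omega_B\}\le d\|\Omega_B\|.\label{eq:second}
\end{equation}
The first inequality adds the terms with $a=b$, and the second uses
$\sum_a\Tr\{K_aK_a^\dagger\}=d$. We may thus fix phases for which
\begin{equation}
\|\Gamma Y\gamma\|^2+\|(Y^\dagger Y-I)\gamma\|^2
\le\Tr\{\Gamma\Omega\}+d\|\Omega_B\|.\label{eq:fixed}
\end{equation}
Since $\dim B\ge1/\|\Omega_B\|\ge d$, there is a polar decomposition $Y=W|Y|$
in which $W:\mathbb{C}^d\to B$ is an isometry. The vector $\psi\equiv W\gamma$
purifies $\Omega_C$. From $(x-1)^2\le(x^2-1)^2$ for $x\ge0$, we get
\begin{equation}
\|Y\gamma-\psi\|=\|(|Y|-I)\gamma\|\le\|(Y^\dagger Y-I)\gamma\|.
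\end{equation}
The claim follows from \eqref{eq:fixed} and
$\|\Gamma\psi\|^2\le2\|\Gamma Y\gamma\|^2+2\|Y\gamma-\psi\|^2$.
\end{proof}

\subsection{A one-shot code inside a prescribed input subspace}

\begin{proposition}\label{prop:oneshot}
Let $\cN$ be a channel with Stinespring isometry $V$, let $\Pi$ be a projection
on $A$, and put $\Gamma\equiv I_{BE}-V\Pi V^\dagger$. Let $\omega_{BE}$ be any
state whose marginals have finite rank, and let $M$ be a positive integer such
that
\begin{equation}
\varepsilon\equiv4\Tr\{\Gamma\omega\}+8M\|\omega_B\|\rank\omega_E<1.
\label{eq:eps}
\end{equation}
Then there are a system $S$ of dimension $M$, an isometry $U:S\to A$ with
$\Pi U=U$, and a channel $\cD$ from $B$ to $S$ such that, for every pure state
$\phi_{RS}$,
\begin{equation}
F\big(\phi_{RS},(\id_R\otimes\cD\circ\cN)(U\phi_{RS}U^\dagger)\big)
\ge1-\varepsilon,\qquad
\tfrac12\|\cNc(U\phi_SU^\dagger)-\omega_E\|_1\le\sqrt\varepsilon.
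\label{eq:oneshot}
\end{equation}
\end{proposition}

\begin{proof}
Let $R_0$ and $S_0$ have dimension $2M$. Apply Lemma~\ref{lem:round} with
$C=R_0\otimes E$ and $\Omega=\pi_{R_0}\otimes\omega_{BE}$, so that
$d=2M\rank\omega_E$. We obtain a purification $\psi_{R_0BE}$ of
$\pi_{R_0}\otimes\omega_E$ with $\|\Gamma\psi\|^2\le\varepsilon/2$. Another
purification of this state is $\Phi_{R_0S_0}\otimes\chi_{E'E}$, where $\chi$
purifies $\omega_E$ and $\dim E'=\rank\omega_E$. The two differ by an isometry
$W:S_0\otimes E'\to B$. In other words,
\begin{equation}
\psi=(I_{R_0}\otimes J)\Phi_{R_0S_0},\qquad\text{where}\quad
Js\equiv(W\otimes I_E)(s\otimes\chi)\quad(s\in S_0).
\end{equation}
The isometry $J:S_0\to B\otimes E$ is our exact code. The receiver can recover
$s$ by undoing $W$ and discarding $E'$, and the environment always holds
$\omega_E$.

The positive operator $T\equiv J^\dagger\Gamma J$ on $S_0$ has
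$\Tr T=2M\|\Gamma\psi\|^2\le M\varepsilon$. At least $M$ of its $2M$
eigenvalues are therefore at most $\varepsilon$. Let $S$ be the span of $M$
corresponding orthonormal eigenvectors, and restrict $J$ and $T$ to $S$. Since
$J^\dagger V\Pi V^\dagger J=I-T$, the operator
\begin{equation}
U\equiv\Pi V^\dagger J(I-T)^{-1/2}
\end{equation}
is an isometry from $S$ into the range of $\Pi$, and
\begin{equation}
J^\dagger VU=(I-T)^{1/2}\ge\sqrt{1-\varepsilon}\,I_S.\label{eq:key}
\end{equation}
Thus, for every pure $\phi_{RS}$, the actual output $VU\phi$ and the ideal
output $J\phi$ are pure states on $RBE$ with fidelity at least $1-\varepsilon$.

Let $\cD$ test whether its input lies in $W(S\otimes E')$. If so, it undoes
$W$ and discards $E'$; if not, it prepares a fixed state of $S$. Applying
$\cD$ and discarding $E$ takes $J\phi$ to $\phi$, while discarding $RB$ takes
$J\phi$ to $\omega_E$. The two bounds in \eqref{eq:oneshot} follow from the
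monotonicity of fidelity and of trace distance, respectively.
\end{proof}

\subsection{Many channel uses}

The state $\omega$ in Proposition~\ref{prop:oneshot} need not be an output of
$V$. We can therefore project onto typical subspaces after the channel and
leave the input state alone.

\begin{proposition}\label{prop:iid}
Let $\cN$ be a channel and $G$ an energy observable. Suppose that
$\Tr\{G\rho\}\le P$ and that $H_B\equiv H(\cN(\rho))$ and
$H_E\equiv H(\cNc(\rho))$ are finite. Let $0<r<H_B-H_E$ and $\delta>0$. Then,
for all large $l$, there are
$(l,\lfloor2^{lr}\rfloor,G,(1+\delta)P,\varepsilon_l)$ codes for quantum
communication and for private communication, with $\varepsilon_l\to0$.
\end{proposition}

\begin{proof}
Put $\eta\equiv(H_B-H_E-r)/3$ and $\sigma\equiv(V\rho V^\dagger)^{\otimes l}$.
In this proof, the subscripts $B$ and $E$ on operators refer to all $l$
copies. Define spectral projections
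\begin{align}
\Pi&\equiv\mathbf{1}\{\Gb_l\le(1+\delta)P\},\\
\Pi_X&\equiv\mathbf{1}\{2^{-l(H_X+\eta)}\le\sigma_X\le2^{-l(H_X-\eta)}\},
\qquad X\in\{B,E\}.
\end{align}
The weak law of large numbers, which needs only a finite mean, shows that
$\Tr\{\Pi_X\sigma_X\}\to1$. If $P>0$, it also shows that
$q\equiv\Tr\{\Pi\rho^{\otimes l}\}\to1$. If $P=0$, then $\rho$ is supported on
the kernel of $G$, and $q=1$.

Set $\Theta\equiv\Pi_B\otimes\Pi_E$, $p\equiv\Tr\{\Theta\sigma\}$, and
$\omega\equiv\Theta\sigma\Theta/p$. The union bound gives $p\to1$. Both
marginals of $\omega$ have finite rank, because
$\rank\Pi_X\le2^{l(H_X+\eta)}$. Also $p\,\omega_B\le\Pi_B\sigma_B\Pi_B$, so
\begin{equation}
2^{lr}\|\omega_B\|\rank\omega_E
\le p^{-1}2^{lr}\,2^{-l(H_B-\eta)}\,2^{l(H_E+\eta)}=p^{-1}2^{-l\eta}\to0.
\end{equation}
With $\Gamma\equiv I-V^{\otimes l}\Pi(V^\dagger)^{\otimes l}$, the triangle
inequality gives
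\begin{equation}
\sqrt{p\Tr\{\Gamma\omega\}}=\|\Gamma\Theta\sqrt\sigma\|_2
\le\|\Gamma\sqrt\sigma\|_2+\|(I-\Theta)\sqrt\sigma\|_2
=\sqrt{1-q}+\sqrt{1-p}\to0.
\end{equation}
Hence Proposition~\ref{prop:oneshot} applies to $\cN^{\otimes l}$ with
$M=\lfloor2^{lr}\rfloor$ and $\varepsilon\to0$. Every encoded state lies in
the range of $\Pi$, so $U$ and $\cD$ form the required quantum communication
code. For an orthonormal basis $\{|m\rangle\}$ of $S$, the states $U|m\rangle$
and the measurement $\{\cD^\dagger(|m\rangle\langle m|)\}$ form a private
communication code with error $\sqrt\varepsilon$, by \eqref{eq:oneshot}.
\end{proof}

Now assume the hypotheses of Theorem~\ref{thm:main}. Rate zero is achieved by
sending ground states. Let $\rho$ be admissible on $A^k$, and let
$0<r<I_c(\rho,\cN^{\otimes k})$. By \eqref{eq:finite},
Proposition~\ref{prop:iid} applies to $\cN^{\otimes k}$ and $\Gb_k$. Given $n$
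uses of $\cN$, take $l=\lfloor n/((1+\delta)k)\rfloor$ blocks and pad by
Lemma~\ref{lem:pad}. This achieves the rate $r/((1+\delta)k)$ with energy $P$.
Taking the supremum over $\delta$, $r$, $\rho$, and $k$ proves
\begin{equation}
Q(\cN,G,P)\ge\Ireg,\qquad P(\cN,G,P)\ge\Ireg.\label{eq:direct}
\end{equation}

\begin{remark}
The padded codes lie in the spectral subspace $\{\Gb_n\le P\}$. They obey the
energy constraint with certainty, which is more than the definitions ask.
\end{remark}

\section{Single-letter converse for degradable channels}\label{sec:degradable}

The outline of this converse is that of \cite{Devetak,DS,Smith,WQ}. We shorten
its last step by a relative-entropy comparison, of the kind used in \cite{WQ}
to show that thermal inputs are optimal.

\begin{proposition}\label{prop:deg}
Under the hypotheses of Theorem~\ref{thm:main}, if $\cN$ is degradable, then
every $(n,M,G,P,\varepsilon)$ secret key transmission code satisfies
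\begin{equation}
(1-3\varepsilon)\log M\le nI_c(\cN,G,P)+5.
\end{equation}
Consequently, $K(\cN,G,P)\le I_c(\cN,G,P)$.
\end{proposition}

\begin{proof}
Let $L$ hold a uniformly random message, and abbreviate
$f(\tau)\equiv I_c(\tau,\cN^{\otimes n})$. The average codeword
$\rho\equiv\frac1M\sum_m\rho^m$ is admissible. By \eqref{eq:finite} and
concavity, all the output entropies below are finite.

The test $\sum_m|m\rangle\langle m|\otimes\Lambda^m$ accepts the state of
$LB^n$ with probability at least $1-\varepsilon$, and the product of its
marginals with probability $1/M$. So \eqref{eq:test} gives
$I(L;B^n)\ge(1-\varepsilon)\log M-1$. The state of $LE^n$ is within normalized
trace distance $\varepsilon$ of $\pi_L\otimes\omega_{E^n}$, so \eqref{eq:afw}
gives $I(L;E^n)\le2\varepsilon\log M+4$. Using \eqref{eq:holevo}, we find that
\begin{equation}
(1-3\varepsilon)\log M-5\le I(L;B^n)-I(L;E^n)
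=f(\rho)-\frac1M\sum_mf(\rho^m).\label{eq:wiretap}
\end{equation}

Each $f(\rho^m)$ is non-negative. To see this, let $L'$ label a decomposition
of $\rho^m$ into pure states. Since $f$ vanishes on these states,
\eqref{eq:holevo} gives $f(\rho^m)=I(L';B^n)-I(L';E^n)$, and this is
non-negative by data processing under the degrading channel.

Finally, with $\bar\rho$ the average marginal of $\rho$,
\begin{align}
nH(\cN(\bar\rho))-H(\cN^{\otimes n}(\rho))
&=D\big(\cN^{\otimes n}(\rho)\,\big\|\,\cN(\bar\rho)^{\otimes n}\big)\\
&\ge D\big(\cNc^{\otimes n}(\rho)\,\big\|\,\cNc(\bar\rho)^{\otimes n}\big)\\
&=nH(\cNc(\bar\rho))-H(\cNc^{\otimes n}(\rho)).
\end{align}
The equalities come from expanding the logarithm of a tensor product, and the
inequality is data processing again. Thus
$f(\rho)\le nI_c(\bar\rho,\cN)\le nI_c(\cN,G,P)$, because $\bar\rho$ is
admissible. Substitution in \eqref{eq:wiretap} proves the bound. Divide by $n$,
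and let $n\to\infty$ and then $\varepsilon\to0$ to obtain the capacity
statement.
\end{proof}

\section{Regularized converse for general channels}\label{sec:converse}

The coherent information of a channel involves a pure state of the reference
and the input, whereas an encoder may produce a mixed one. The next lemma
removes this difference at no cost. It is a variant of the Toeplitz--Hausdorff
convexity theorem; Weis and Shirokov \cite{WS} give closely related results
for states under two constraints.

\begin{lemma}\label{lem:pure}
Let $X_1$ and $X_2$ be positive self-adjoint operators, and let $\xi$ be a
state with $\Tr\{X_i\xi\}<\infty$ for $i=1,2$. There is a pure state $v$ with
$\Tr\{X_iv\}\le\Tr\{X_i\xi\}$ for $i=1,2$.
\end{lemma}

\begin{proof}
Write $\xi=\sum_{j\ge1}|w_j\rangle\langle w_j|$ with the $w_j$ orthogonal. By
monotone convergence, each $w_j$ is in the domain of $X_i^{1/2}$, and
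$\sum_j\|X_i^{1/2}w_j\|^2=\Tr\{X_i\xi\}$. Put $v_0=0$ and
$v_j=v_{j-1}+z_jw_j$, choosing $|z_j|=1$ so that
\begin{equation}
\operatorname{Re}\big(z_j\langle X_i^{1/2}v_{j-1}|X_i^{1/2}w_j\rangle\big)\le0
\qquad\text{for }i=1,2.
\end{equation}
This is possible because each inequality holds on a closed half of the unit
circle, and two closed halves always meet. By induction,
$\|X_i^{1/2}v_j\|^2\le\sum_{j'\le j}\|X_i^{1/2}w_{j'}\|^2\le\Tr\{X_i\xi\}$. By
orthogonality, $v_j$ converges to a unit vector $v$. The bound
$\langle v_j|\min(X_i,t)|v_j\rangle\le\Tr\{X_i\xi\}$ passes to the limit for
each $t$, and we then take the supremum over $t$.
\end{proof}

The rest is the standard argument that uses the decoder as an entanglement
test (see, e.g., \cite{TBR}).

\begin{proposition}\label{prop:conv}
Under the hypotheses of Theorem~\ref{thm:main}, every $(n,M,G,P,\varepsilon)$
entanglement transmission code satisfies
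\begin{equation}
(1-2\varepsilon)\log M\le I_c(\cN^{\otimes n},\Gb_n,P)+1.
\end{equation}
Consequently, $E(\cN,G,P)\le\Ireg$.
\end{proposition}

\begin{proof}
Let $\Lambda\equiv(\id_R\otimes\cD^\dagger)(\Phi)$, so that $0\le\Lambda\le I$.
Apply Lemma~\ref{lem:pure} to
\begin{equation}
\xi=(\id_R\otimes\cE)(\Phi),\qquad X_1=I_R\otimes\Gb_n,\qquad
X_2=I-(\id_R\otimes\cN^{\otimes n})^\dagger(\Lambda).
\end{equation}
We obtain a pure state $v_{RA^n}$ whose marginal $\rho$ on $A^n$ is admissible
and whose output $\kappa\equiv(\id_R\otimes\cN^{\otimes n})(v)$ satisfies
$\Tr\{\Lambda\kappa\}\ge1-\varepsilon$. On the other hand,
$\Tr\{\Lambda(\pi_R\otimes\kappa_{B^n})\}
=\langle\Phi|\pi_R\otimes\cD(\kappa_{B^n})|\Phi\rangle=1/M^2$. Therefore
\begin{equation}
2(1-\varepsilon)\log M-1\le D(\kappa\|\pi_R\otimes\kappa_{B^n})
=\log M+I_c(\rho,\cN^{\otimes n}).\label{eq:conv}
\end{equation}
The inequality is \eqref{eq:test}. The equality uses \eqref{eq:finite} and
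$H(\kappa)=H(\cNc^{\otimes n}(\rho))$, which holds because $v$ is pure. This
proves the bound, and the capacity statement follows from \eqref{eq:fekete}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combining \eqref{eq:trivial} and \eqref{eq:direct} with
Propositions~\ref{prop:PK} and~\ref{prop:conv} gives \eqref{eq:main}. If $\cN$
is degradable, Proposition~\ref{prop:deg} and \eqref{eq:fekete} give
$K(\cN,G,P)\le I_c(\cN,G,P)\le\Ireg$, so all these quantities coincide.
\end{proof}

\section{Channels with unbounded output entropy}\label{sec:general}

Proposition~\ref{prop:iid} needs finite entropies only at the chosen input,
and the receiver can arrange this by truncating the output. We use this to
obtain an extension of the kind conjectured by Shirokov
\cite[Section~4.1]{Shirokov18}. For $H(\rho)<\infty$, define, as in \cite{HS},
\begin{equation}
\tilde I_c(\rho,\cN)\equiv I(R;B)_\kappa-H(\rho),
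\end{equation}
where $\kappa_{RB}$ results from applying $\cN$ to a purification of $\rho$.
This agrees with $I_c(\rho,\cN)$ if $H(\cN(\rho))<\infty$. We need two more
standard facts \cite{OP}: relative entropy is jointly lower semicontinuous in
trace norm, and
\begin{equation}
D(\kappa_{RB}\|\tau_R\otimes\kappa_B)=I(R;B)_\kappa+D(\kappa_R\|\tau_R).
\label{eq:chain}
\end{equation}

\begin{theorem}\label{thm:general}
Let $\cN$ be any channel, let $G$ be an energy observable with a smallest
eigenvalue $g_0$, and let $g_0\le P<\infty$. Then \eqref{eq:main} holds with
$\Ireg$ replaced by
\begin{equation}
\sup_k\frac1k\sup\big\{\tilde I_c(\rho,\cN^{\otimes k}):
\Tr\{\Gb_k\rho\}\le P,\ H(\rho)<\infty\big\}\in[0,\infty].
\end{equation}
\end{theorem}

\begin{proof}
Shift $G$ and $P$ as before, so that Section~\ref{sec:conv} applies. In the
proof of Proposition~\ref{prop:conv}, the state $\rho$ has rank at most $M$,
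and $D(\kappa_R\|\pi_R)=\log M-H(\rho)$. By \eqref{eq:chain}, the relation
\eqref{eq:conv} holds with $\tilde I_c$ in place of $I_c$. This is the
converse.

For the direct part, fix an admissible $\rho$ on $A^k$ with $H(\rho)<\infty$.
Take finite-rank projections $\Pi_j$ increasing to the identity on $B^k$ and a
pure state $b$ of $B^k$. Define channels
\begin{equation}
\mathcal{T}_j(\tau)\equiv\Pi_j\tau\Pi_j+\Tr\{(I-\Pi_j)\tau\}\,b,\qquad
\cN_j\equiv\mathcal{T}_j\circ\cN^{\otimes k}.
\end{equation}
The output of $\cN_j$ is finite-dimensional, so
$H(\cNc_j(\rho))\le H(\rho)+H(\cN_j(\rho))<\infty$. Every code for $\cN_j$ gives
one for $\cN^{\otimes k}$, because the receiver can apply $\mathcal{T}_j$ and
$E^k$ is a subsystem of the environment of $\cN_j$. By
Proposition~\ref{prop:iid} and padding, both $Q(\cN,G,P)$ and $P(\cN,G,P)$ are
at least $\tilde I_c(\rho,\cN_j)/k$. Finally,
$(\id_R\otimes\mathcal{T}_j)(\kappa)\to\kappa$ in trace norm for every state
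$\kappa_{RB^k}$. Lower semicontinuity gives
$\liminf_j\tilde I_c(\rho,\cN_j)\ge\tilde I_c(\rho,\cN^{\otimes k})$.
\end{proof}

\section{Conclusion}

We have proved the capacity theorem of Wilde and Qi under its original
hypotheses, including the case in which the budget equals the ground-state
energy. The direct part comes down to the second moment \eqref{eq:second} and
the operator inequality \eqref{eq:key}. The converses follow from data
processing, one continuity bound, and a choice of phases.

The constants in Proposition~\ref{prop:oneshot} were not optimized, and we
make no claim about second-order rates. It would be interesting to know
whether a code built at the output can match the finite-blocklength bounds of
\cite{CW,Cheng} while staying inside a prescribed input subspace. We have also
not determined the energy-constrained private capacity of non-degradable
channels, a question raised in \cite{WQ}.

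\begin{thebibliography}{99}
\bibitem{Lloyd} S. Lloyd, Capacity of the noisy quantum channel, Phys. Rev. A
\textbf{55}, 1613 (1997).
\bibitem{Shor} P. W. Shor, The quantum channel capacity and coherent
information, lecture at the MSRI Workshop on Quantum Computation (2002).
\bibitem{Devetak} I. Devetak, The private classical capacity and quantum
capacity of a quantum channel, IEEE Trans. Inf. Theory \textbf{51}, 44 (2005).
\bibitem{DS} I. Devetak and P. W. Shor, The capacity of a quantum channel for
simultaneous transmission of classical and quantum information, Commun. Math.
Phys. \textbf{256}, 287 (2005).
\bibitem{Smith} G. Smith, Private classical capacity with a symmetric side
channel and its application to quantum cryptography, Phys. Rev. A \textbf{78},
022306 (2008).
\bibitem{WQ} M. M. Wilde and H. Qi, Energy-constrained private and quantum
capacities of quantum channels, arXiv:1609.01997.
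\bibitem{Klesse} R. Klesse, Approximate quantum error correction, random
codes, and quantum channel capacity, arXiv:quant-ph/0701102.
\bibitem{Holevo04} A. S. Holevo, Entanglement-assisted capacities of
constrained quantum channels, Theory Probab. Appl. \textbf{48}, 243 (2004).
\bibitem{BSST} C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal,
Entanglement-assisted capacity of a quantum channel and the reverse Shannon
theorem, IEEE Trans. Inf. Theory \textbf{48}, 2637 (2002).
\bibitem{BKN} H. Barnum, E. Knill, and M. A. Nielsen, On quantum fidelities
and channel capacities, IEEE Trans. Inf. Theory \textbf{46}, 1317 (2000).
\bibitem{HHWY} P. Hayden, M. Horodecki, A. Winter, and J. Yard, A decoupling
approach to the quantum capacity, arXiv:quant-ph/0702005.
\bibitem{HLW} M. Horodecki, S. Lloyd, and A. Winter, Quantum coding theorem
from privacy and distinguishability, arXiv:quant-ph/0702006.
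\bibitem{HSW} P. Hayden, P. W. Shor, and A. Winter, Random quantum codes from
Gaussian ensembles and an uncertainty relation, arXiv:0712.0975.
\bibitem{CW} M. Can and M. M. Wilde, One-shot entanglement generation and
distillation via Petz recovery and binary hypothesis testing, arXiv:2610.31501.
\bibitem{Cheng} H.-C. Cheng, Quantum communication: a discrimination approach,
arXiv:2610.40358.
\bibitem{Yamasaki} H. Yamasaki, Quantum information decoupling beyond finite
dimensions, arXiv:2607.26123.
\bibitem{TO} A. Takimoto and T. Ogawa, A general formula for quantum capacity
of quantum channels via information-spectrum methods, arXiv:2612.47504.
\bibitem{CA} E. Culf and V. V. Albert, Quantum Telatar formula: fading quantum
capacity of Haar-random multimode attenuators, arXiv:2611.14822.
\bibitem{SVW} J. A. Smolin, F. Verstraete, and A. Winter, Entanglement of
assistance and multipartite state distillation, arXiv:quant-ph/0505038.
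\bibitem{HJSWW} P. Hausladen, R. Jozsa, B. Schumacher, M. Westmoreland, and
W. K. Wootters, Classical information capacity of a quantum channel, Phys.
Rev. A \textbf{54}, 1869 (1996).
\bibitem{Holevo97} A. S. Holevo, Coding theorems for quantum communication
channels, arXiv:quant-ph/9708046.
\bibitem{KL} E. Knill and R. Laflamme, A theory of quantum error-correcting
codes, arXiv:quant-ph/9604034.
\bibitem{OP} M. Ohya and D. Petz, \emph{Quantum Entropy and Its Use}
(Springer, 1993).
\bibitem{HolevoBook} A. S. Holevo, \emph{Quantum Systems, Channels,
Information} (De Gruyter, 2012).
\bibitem{Lindblad} G. Lindblad, Completely positive maps and entropy
inequalities, Commun. Math. Phys. \textbf{40}, 147 (1975).
\bibitem{AF} R. Alicki and M. Fannes, Continuity of quantum conditional
information, J. Phys. A \textbf{37}, L55 (2004).
\bibitem{Winter} A. Winter, Tight uniform continuity bounds for quantum
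entropies: conditional entropy, relative entropy distance and energy
constraints, Commun. Math. Phys. \textbf{347}, 291 (2016).
\bibitem{Shirokov17} M. E. Shirokov, Tight uniform continuity bounds for the
quantum conditional mutual information, for the Holevo quantity, and for
capacities of quantum channels, J. Math. Phys. \textbf{58}, 102202 (2017).
\bibitem{WS} S. Weis and M. Shirokov, The face generated by a point,
generalized affine constraints, and quantum theory, arXiv:2003.14302.
\bibitem{TBR} M. Tomamichel, M. Berta, and J. M. Renes, Quantum coding with
finite resources, Nat. Commun. \textbf{7}, 11419 (2016).
\bibitem{Shirokov18} M. E. Shirokov, Uniform finite-dimensional approximation
of basic capacities of energy-constrained channels, arXiv:1707.05641.
\bibitem{HS} A. S. Holevo and M. E. Shirokov, Mutual and coherent information
for infinite-dimensional quantum channels, Probl. Inf. Transm. \textbf{46},
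201 (2010).
\end{thebibliography}

\end{document}
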